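\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\title{PAC Identification of Many Good Arms without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$ agents who face the same $n$-armed stochastic bandit, cannot communicate, and must each return a \emph{different} arm out of the best $m$, with tolerance $\eps$ and joint mistake probability $\delta$. This is the decentralised form of the $(k,m,n)$ problem of \citet{rk19}. Let $s=m-k+1$ and $L=\ln(1/\delta)$. For all $k\le m\le n/2$ and small $\eps,\delta$, we show that the optimal number of pulls per agent is
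\[
\frac{n}{\eps^2}\,\min\Big\{1+\frac Ls,\ \frac{mL}{s^2}\Big\},
\]
up to factors poly-logarithmic in $n$ alone. Thus, at fixed confidence, silent agents obtain a nearly $k$-fold speed-up over a single experimenter when $m=2k$, and essentially none when $m\le k+\sqrt k$. For best subset selection ($m=k$) we prove an upper bound of $O(n\eps^{-2}\log(n/\delta))$ and a lower bound of $\Omega(n\eps^{-2}\log(k/\delta))$, which match up to a constant whenever $n$ is polynomial in $k/\delta$. Our algorithms need no shared randomness. Each agent walks backwards through a sorting network, whose wires it evaluates by sampling.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an experimenter learns about $n$ unknown reward distributions, called arms, by pulling them one at a time. The PAC formulation of pure exploration asks how many pulls are needed to name a nearly best arm with high confidence \citep{emm02}, or to name a nearly best subset \citep{ks10,ktas12}.

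\citet{rk19} relaxed the latter goal to finding any $k$ arms out of the best $m$. Bounds for this problem, and for its special case $k=1$, have also been obtained by \citet{rls19}, \citet{zssj23} and \citet{gs23}. In all of this work, one experimenter sees every reward. Yet the applications that call for many good arms, such as crowd-sourcing and sensor networks, are often distributed: $k$ arms are wanted because there are $k$ parties, and each needs an arm of its own. Suppose, for example, that $100$ transmitters must settle on distinct channels out of $1000$, and have no link over which to negotiate. Each can probe channels for itself. How long must they probe, and how much does it help if any of the best $200$ channels will do?

The obvious strategies fall short. If each agent picks a random good arm, two of them are likely to coincide once $k$ exceeds $\sqrt m$. Splitting the arms at random into $k$ private groups needs shared randomness, and leaves some group without a good arm unless $m$ is of order $k\log(k/\delta)$. If every agent solves the whole problem and agent $i$ takes the $i$-th arm on its list, then near-ties make the lists differ. Forcing the lists to agree is a question of replicability, where even a single coin needs a budget of order $1/\delta^2$ \citep{ilps22}. We show that agreement is unnecessary, and we determine the cost of doing without it for every amount of slack between $k$ and $m$.

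Distributed pure exploration has mostly been studied with agents that exchange messages \citep{hkkls13,fal19,kzz20}, or that signal through deliberate collisions \citep{hct22}; see also \citet{xnc26} on decentralised top-$K$ identification. The work closest to ours is on regret minimisation with no communication at all. Building on \citet{bb20}, \citet{bbs21} use shared randomness to obtain regret $O(kn^{11/2}\sqrt{T\log T})$ over $T$ rounds without collisions. \citet{ls22} characterise the gap-dependent regret up to a factor of order $kn^6$ and logarithms, and exhibit a topological obstruction to coordination. Their benchmark is the sum of the best $k$ means, so their bounds are not formally comparable with ours. Their obstruction arises because a clearly superior arm has to be occupied, which the criterion of \citet{rk19} does not demand. Under this criterion we obtain the optimal polynomial dependence on $k$, $m$ and $n$, including in regimes where an agent cannot afford to look at most of the arms.

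Table~\ref{tab:summary} collects the bounds. Section~\ref{sec:def} defines the problem and lists our contributions. Section~\ref{sec:general} treats general $k$ and $m$, and Section~\ref{sec:subset} treats subset selection. Section~\ref{sec:conc} discusses what remains open.

\begin{table}[t]
\centering\small
\caption{Worst-case sample complexity for $n\ge2m$, with the common factor $\eps^{-2}$ omitted. Here $s=m-k+1$ and $L=\ln(1/\delta)$, and a tilde hides factors poly-logarithmic in $n$. The last two rows count pulls per agent.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Problem & Lower Bound & Upper Bound\\
\midrule
$(k,k,n)$ & $\Omega(n\log(k/\delta))$ & $O(n\log(k/\delta))$\\
 & \citep{ktas12} & \citep{ks10}\\
\midrule
$(k,m,n)$, fixed $\delta$ & $\Omega(kn/m)$ & $\tilde O(kn/m)$\\
 & \citep{rls19} & \citep{rk19}\\
\midrule
Silent $(k,k,n)$ & $\Omega(n\log(k/\delta))$ & $O(n\log(n/\delta))$\\
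 & \textbf{Theorem~\ref{thm:lb}} & \textbf{Theorem~\ref{thm:subset}}\\
\midrule
Silent $(k,m,n)$ & $\tilde\Omega(n\min\{1+L/s,\ mL/s^2\})$ & $\tilde O(n\min\{1+L/s,\ mL/s^2\})$\\
 & \textbf{Theorem~\ref{thm:lb}} & \textbf{Theorem~\ref{thm:ub}}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Definition and Contributions}
\label{sec:def}

Let $\A$ be a set of $n\ge2$ arms. Arm $a$ gives rewards in $[0,1]$ with mean $\mu_a$, and $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ are the sorted means. An arm is \emph{$(\eps,m)$-optimal} if $\mu_a\ge\mu_{(m)}-\eps$.

\paragraph{Silent $(k,m,n)$ Problem.}
Let $1\le k\le m<n$ and $\eps,\delta\in(0,1]$. There are $k$ agents, numbered $1,\dots,k$. Each knows its own number, the parameters, and the labels of the arms. In every round until it stops, an agent pulls one arm. It sees only its own rewards and its own random coins. Rewards are independent across pulls and agents, even if two agents pull the same arm. Agent $i$ stops after $\tau_i$ pulls and returns one arm. A protocol \emph{solves} the problem if, on every bandit instance, the $k$ returned arms are distinct and $(\eps,m)$-optimal with probability at least $1-\delta$. Its \emph{sample complexity} is the supremum of $\E[\max_i\tau_i]$ over instances.

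\medskip
Our upper bounds hold for $\max_i\tau_i$ on every run. We say that agents have \emph{shared coins} if they also see a common random string; this is assumed only where stated. Throughout, $c$ and $C$ denote small and large absolute constants, and
\[
s=m-k+1,\qquad L=\ln\frac1\delta,\qquad \lambda=\ln\frac n\delta,\qquad
\Phi(x)=\min\Big\{1+\frac xs,\ \frac{mx}{s^2}\Big\}.
\]
Our contributions are the following.

\begin{enumerate}
\item In Section~\ref{sec:general} we show that the sample complexity is $\tilde\Theta(n\eps^{-2}\Phi(L))$. It has three regimes, since up to a factor of $2$,
\[
\Phi(L)\asymp\begin{cases} mL/s^2 & \text{if } L\le s^2/m,\\ 1&\text{if } s^2/m\le L\le s,\\ L/s&\text{if } L\ge s.\end{cases}
\]
At fixed $\delta$, an equal share of the centralised work is $\tilde\Theta(n/(m\eps^2))$. Silence therefore costs a factor of $\tilde\Theta(\min\{m,(m/s)^2\})$. Raising $m$ from $k$ to $2k$ saves a single experimenter only logarithmic factors, but it saves silent agents a factor of nearly $k$.

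\item With shared coins, the same bound is achieved while no two agents ever pull the same arm in the same round (Corollary~\ref{cor:nocoll}).

\item In Section~\ref{sec:subset} we remove the poly-logarithmic overhead for $m=k$. When $n\le(k/\delta)^{O(1)}$, the sample complexity is $\Theta(n\eps^{-2}\log(k/\delta))$. Keeping the answers distinct then costs each agent only a constant factor more than solving the centralised problem alone.
\end{enumerate}

\section{Algorithms for General $k$ and $m$}
\label{sec:general}

\subsection{Lower Bound on the Sample Complexity}

\begin{theorem}[Lower Bound for Silent $(k,m,n)$]
\label{thm:lb}
There are absolute constants $c,\delta_0>0$ for which the following holds. Let $n\ge2m$, $\eps\le1/8$, $\delta\le\delta_0$, and $\chi=1+(\ln k)/L$. Every protocol that solves Silent $(k,m,n)$ has sample complexity at least
\[
\frac{c}{\chi^3}\cdot\frac n{\eps^2}\,\Phi(L).
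\]
If $m=k$, its sample complexity is also at least $c\,n\eps^{-2}\ln(k/\delta)$. When $\delta\le1/k^2$, both bounds hold even with shared coins.
\end{theorem}

Note that $\chi\le1+\ln k$, and that $\chi\le2$ when $\delta\le1/k$. The proof is in Appendix~\ref{app:lb}. It uses instances with only two means, high and low. With fewer than $k$ high arms, some agent has to accept a low arm. With at least $m$, none may. The agent who accepts a low arm must therefore count the high arms to within $s$, using only its own samples. The term $m/s^2$ is the cost of an opinion poll of this accuracy, and the term $1/s$ is the cost of ruling out $s$ hidden high arms.

\subsection{Routing Agents with Inconsistent Views}

The first ingredient of our algorithm is combinatorial. Let $h=\lceil\log_2n\rceil$ and $D=h(h+1)/2$. Arrange the arms in a fixed binary tree of \emph{blocks}. The root $\A$ has height $h$. A block $B$ of positive height is split into children $B^-$ and $B^+$, of sizes $\lceil|B|/2\rceil$ and $\lfloor|B|/2\rfloor$. A block of height $d$ has at most $2^d$ arms, and only blocks of height $0$ can be empty.

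A system of \emph{capacities} assigns an integer $c_\ell(B)$ to every block $B$ and every \emph{level} $\ell\in\{0,\dots,D\}$, such that
\begin{itemize}
\item[(C1)] $0\le c_0(B)\le c_1(B)\le\dots\le c_D(B)\le|B|$;
\item[(C2)] $c_\ell(B)\le c_\ell(B^-)+c_\ell(B^+)$ whenever $B$ has positive height;
\item[(C3)] $c_0(\A)\ge k$.
\end{itemize}
One may think of $c_\ell(B)$ as the number of arms in $B$ above a threshold that falls as $\ell$ grows. The agents do not know the capacities. Each has its own integer \emph{views} $v_\ell(B)$ for $\ell\ge1$, and a view is \emph{valid} if
\[
c_{\ell-1}(B)\le v_\ell(B)\le c_\ell(B).
\]

Algorithm~\ref{alg:route} turns valid views into distinct arms. It is a backward traversal of the bitonic sorting network of \citet{bat68}, written in terms of counts. \citet{aacgz11} used sorting networks to give processes distinct names, resolving each comparator by a shared test-and-set object. Here nothing is shared, and each comparator is instead resolved by spending one level. The use of nested margins to absorb disagreement also appears in the interface layers of \citet{bbs21}. A related assignment problem, in which all workers see the same exact input, is studied by \citet{bkptw22}.

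\begin{algorithm}[ht]
\caption{\textsc{Route}, as run by agent $i$}
\label{alg:route}
\begin{algorithmic}
\STATE Set $B=\A$, $j=i-1$, $\ell=0$.
\FOR{$d=h,h-1,\dots,1$}
  \STATE Set $r=0$.
  \FOR{$b=0,1,\dots,d-1$}
    \STATE Set $\ell=\ell+1$ and $I=\Z\cap[-v_\ell(B^-),\,v_\ell(B^+))$.
    \STATE If $j$ is odd, or $|I\cap(r+2^{b+1}\Z)|\le\lfloor j/2\rfloor$, set $r=r+2^b$.
    \STATE Set $j=\lfloor j/2\rfloor$.
  \ENDFOR
  \STATE If $r<2^{d-1}$, set $(B,j)=(B^+,r)$. Otherwise set $(B,j)=(B^-,2^d-1-r)$.
\ENDFOR
\STATE Return the arm in $B$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness of \textsc{Route}]
\label{lem:route}
Suppose that all views used by the agents are valid for one system of capacities. Then, before and after each iteration of the outer loop, the agents' pairs $(B,j)$ are distinct and satisfy $0\le j<c_\ell(B)$. In particular, the agents return distinct arms $a$, each with $c_D(\{a\})=1$.
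\end{lemma}

\begin{proof}
The claim holds initially by (C3). Fix an outer iteration, and let $I_\ell(B)=\Z\cap[-c_\ell(B^-),c_\ell(B^+))$. We show by induction that after $b$ inner steps the triples $(B,r,j)$ are distinct, $0\le r<2^b$, and
\begin{equation}\label{eq:inv}
j<|I_\ell(B)\cap(r+2^b\Z)|.
\end{equation}
For $b=0$ this follows from (C2).

Consider the step that raises the level to $\ell$. By validity, each agent's interval satisfies $I_{\ell-1}(B)\subseteq I\subseteq I_\ell(B)$. Put $j'=\lfloor j/2\rfloor$. Let $x$ and $y$ count the elements of $I_{\ell-1}(B)$ that are congruent to $r$ and to $r+2^b$, respectively, modulo $2^{b+1}$. Then $x+y>j$ by induction, and $|x-y|\le1$ because $I_{\ell-1}(B)$ is an interval. There are three cases.
\begin{itemize}
\item If $j$ is odd, then $x+y\ge2j'+2$, so both $x$ and $y$ exceed $j'$.
\item If $j$ is even and the agent keeps $r$, then $I$ has more than $j'$ elements in the class of $r$.
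\item If $j$ is even and the agent changes $r$, then $x\le j'$, so $y>j'$.
\end{itemize}
In each case \eqref{eq:inv} is preserved. If two agents reached the same triple, they would have started with the same $(B,r)$ and with indices $2j'$ and $2j'+1$. The first case then gives $x>j'$. Since the even agent's interval contains $I_{\ell-1}(B)$, that agent keeps $r$, whereas the odd agent changes it. Hence the triples stay distinct.

By (C1), $I_\ell(B)\subseteq[-2^{d-1},2^{d-1})$. So after $d$ steps, \eqref{eq:inv} forces $j=0$, and the pairs $(B,r)$ are distinct. Moreover, $I_\ell(B)$ contains $r$ if $r<2^{d-1}$, and contains $r-2^d$ otherwise. These statements read $r<c_\ell(B^+)$ and $2^d-1-r<c_\ell(B^-)$, as required. At the end of the algorithm, $\ell=D$ and $|B|\le1$, which gives the last assertion.
\end{proof}

\subsection{From Estimates to Views}

Agents can neither count good arms exactly nor agree on the value of $\mu_{(m)}$. We now define capacities that tolerate both kinds of error. Set
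\[
\rho=\frac mn,\qquad \eta=\frac{\eps}{10D},\qquad \alpha=\frac{s}{64Dm},\qquad
K_t=\Big(2m-\frac s2\Big)e^{t\alpha}\quad(0\le t\le4D).
\]
Fix a non-decreasing function $f:\mathbb R\to[0,1]$ with
\begin{equation}\label{eq:f}
f(-\eps/4)\le\frac1{4n},\qquad f(\eps/4)\ge1-\frac1{4n},
\end{equation}
and define the non-increasing functions
\[
H_B(\theta)=\sum_{a\in B}\big(\rho+f(\mu_a-\theta)\big).
\]
The baseline $\rho$ keeps $H_B$ cheap to estimate even if $B$ has few good arms. We call an estimate $\hat H_B(\theta)$ \emph{accurate} if
\begin{equation}\label{eq:acc}
e^{-\alpha}H_B(\theta+\eta)\le\hat H_B(\theta)\le e^{\alpha}H_B(\theta-\eta).
\end{equation}
For an empty block we always use the estimate $0$.

Algorithm~\ref{alg:silent} leaves open the choice of $f$, of the estimator, and of a finite grid $\Gamma\subset\eta\Z$, which may differ between agents. If one of its steps is undefined, the agent makes an arbitrary choice.

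\begin{algorithm}[ht]
\caption{\textsc{Silent}, as run by each agent}
\label{alg:silent}
\begin{algorithmic}
\STATE Obtain $\hat H_\A(\theta)$ for all $\theta\in\Gamma$.
\STATE For $1\le t<4D$, set $\hat\theta_t=\max\{\theta\in\Gamma:\hat H_\A(\theta)\ge K_t\}-t\eta$.
\STATE Run \textsc{Route}. When it needs $v_\ell(B)$, put $t=4\ell-2$, obtain $\hat H_B(\hat\theta_t)$, and use
\[
v_\ell(B)=\max\Big\{0,\ \Big\lceil e^{(t-4D)\alpha}\hat H_B(\hat\theta_t)-\Big(\rho+\frac1{4n}\Big)|B|\Big\rceil\Big\}.
\]
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accurate Estimates Suffice]
\label{lem:reduce}
Suppose that every agent's grid contains $\eta\Z\cap[\mu_{(m)}-\eps/2,\ \mu_{(k)}+\eps/2]$, and that all estimates used are accurate. Then all views are valid for one system of capacities, and the returned arms are distinct and $(\eps,m)$-optimal.
\end{lemma}

\begin{proof}
\textbf{Thresholds.} For $0\le t\le4D$, let $\phi_t=\max\{\theta\in\eta\Z:H_\A(\theta)\ge K_t\}$ and $\theta_t=\phi_t-t\eta$. Since $4D\alpha=s/(16m)$, we have
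\[
m+k-1+s/2=K_0\le K_t\le 2m-s/4.
\]
By \eqref{eq:f}, $H_\A(\theta)\ge2m-1/4$ for $\theta\le\mu_{(m)}-\eps/4$, and $H_\A(\theta)\le m+k-3/4$ for $\theta\ge\mu_{(k)}+\eps/4$. Hence $\phi_t$ exists, and
\begin{equation}\label{eq:phi}
\mu_{(m)}-\eps/4-\eta\le\phi_t\le\mu_{(k)}+\eps/4,\qquad \theta_{t+1}\le\theta_t-\eta.
\end{equation}
The point $\phi_{t+1}-\eta$ lies in $\Gamma$, and \eqref{eq:acc} gives $\hat H_\A(\phi_{t+1}-\eta)\ge e^{-\alpha}K_{t+1}=K_t$. Conversely, $\hat H_\A(\theta)\ge K_t$ implies $H_\A(\theta-\eta)\ge K_{t-1}$, and so $\theta\le\phi_{t-1}+\eta$. Therefore every agent has
\begin{equation}\label{eq:interleave}
\theta_{t+1}\le\hat\theta_t\le\theta_{t-1}.
\end{equation}

\textbf{Capacities.} Define
\[
W_t(B)=e^{(t-4D)\alpha}H_B(\theta_t)-\Big(\rho+\frac1{4n}\Big)|B|,\qquad c_\ell(B)=\max\{0,\lceil W_{4\ell}(B)\rceil\}.
\]
The quantity $W_t(B)$ is non-decreasing in $t$ and at most $|B|$, which gives (C1). It is additive in $B$, which gives (C2). For (C3),
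\[
W_0(\A)\ge\Big(1-\frac s{16m}\Big)K_0-m-\frac14\ge k-1+\frac s2-\frac s8-\frac14>k-1.
\]
By \eqref{eq:phi} and \eqref{eq:interleave}, $\theta_{t+2}\le\hat\theta_t-\eta$ and $\hat\theta_t+\eta\le\theta_{t-2}$. So \eqref{eq:acc} yields
\[
e^{-\alpha}H_B(\theta_{t-2})\le\hat H_B(\hat\theta_t)\le e^\alpha H_B(\theta_{t+2}).
\]
Taking $t=4\ell-2$ shows that $v_\ell(B)$ is valid.

\textbf{Outputs.} By Lemma~\ref{lem:route}, the returned arms are distinct, and each has $W_{4D}(\{a\})>0$. This means $f(\mu_a-\theta_{4D})>1/(4n)$, and hence
\[
\mu_a>\theta_{4D}-\eps/4\ge\mu_{(m)}-\eps/2-(4D+1)\eta\ge\mu_{(m)}-\eps.\qedhere
\]
\end{proof}

\subsection{Solving Silent $(k,m,n)$}

Take $f(z)=\mathbf 1\{z\ge0\}$ and $\Gamma=\eta\Z\cap[-1,2]$. On entering a block $B$ of positive height with index $j$, an agent surveys $B$ once. The survey provides $\hat H_{B'}(\theta)$ for all $\theta$ and all $B'\in\{B,B^-,B^+\}$. All agents use whichever of the following two surveys is shorter; the lengths do not depend on $B$. The second is similar to the quantile estimator of \citet{gs23}.

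\begin{description}
\item[\textsc{Census}.] For $\lceil C\eta^{-2}(n\ln n+\lambda/(\alpha\rho))\rceil$ rounds, cycle through the arms of $B$, starting at position $j \bmod |B|$. With $\hat\mu_a$ the resulting empirical means, set
\[
\hat H_{B'}(\theta)=\rho|B'|+|\{a\in B':\hat\mu_a\ge\theta\}|.
\]
\item[\textsc{Poll}.] Make $q=\lceil C\lambda/(\alpha^2\rho)\rceil$ independent trials. In each, draw $a\in B$ uniformly, and compute an empirical mean $\hat\mu$ from $\lceil C\eta^{-2}\ln n\rceil$ fresh pulls of $a$. Set
\[
\hat H_{B'}(\theta)=\rho|B'|+|B|\cdot(\text{fraction of trials with }a\in B'\text{ and }\hat\mu\ge\theta).
\]
\end{description}

\begin{theorem}[Correctness and Sample Complexity of \textsc{Silent}]
\label{thm:ub}
With these choices, \textsc{Silent} solves Silent $(k,m,n)$, and each agent makes
$O\big(n\eps^{-2}\,\Phi(\lambda)\log^{10}n\big)$ pulls.
\end{theorem}

\begin{proof}
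\textbf{Correctness.} There are $kh\le n^2$ surveys. By Lemma~\ref{lem:reduce}, it is enough to show that, given the past, all estimates from one survey are accurate with probability at least $1-\delta/n^2$. Call an empirical mean \emph{misleading} if it is more than $\eta$ away from the true mean. We use that $e^{-\alpha}\le1-\alpha/2$, that $1+\alpha/2\le e^\alpha$, and that for non-empty $B'$ and all $\theta$,
\begin{equation}\label{eq:base}
\rho|B|\le3\rho|B'|\le3H_{B'}(\theta).
\end{equation}

For \textsc{Census}, let $x=\alpha\rho|B|/6$. By Hoeffding's inequality, each arm's empirical mean is misleading with probability at most $\pi=2\exp(-C\ln n-C\lambda/(6x))$, independently of the other arms. So more than $x$ are misleading with probability at most $(n\pi)^{\lfloor x\rfloor+1}\le e^{-C\lambda/6}\le\delta/n^2$. Otherwise
\[
H_{B'}(\theta+\eta)-x\le\hat H_{B'}(\theta)\le H_{B'}(\theta-\eta)+x
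\]
for all $\theta$, and \eqref{eq:base} gives \eqref{eq:acc}.

For \textsc{Poll}, let $\xi=\alpha/24$. Since $\alpha\rho\ge1/(64n^3)$, a trial is misleading with probability at most $\xi\rho$ when $C$ is large. By Bernstein's inequality, the frequency of an event of probability $p$ is within $\xi(p+\rho)$ of $p$, except with probability $2\exp(-3q\xi^2\rho/8)$. Apply this to the event that a trial is misleading, and to the at most $3(n+1)$ different events $\{a\in B',\ \mu_a\ge\theta\}$. For large $C$, the total failure probability is at most $\delta/n^2$. Otherwise, at most a $3\xi\rho$ fraction of the trials are misleading, and by \eqref{eq:base},
\[
\hat H_{B'}(\theta)\le(1+\xi)H_{B'}(\theta-\eta)+4\xi\rho|B|\le(1+13\xi)H_{B'}(\theta-\eta).
\]
In the same way, $\hat H_{B'}(\theta)\ge(1-13\xi)H_{B'}(\theta+\eta)$. As $\alpha\le1/64$, we have $e^{-\alpha}\le1-13\xi$ and $1+13\xi\le e^\alpha$, so \eqref{eq:acc} holds.

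\textbf{Sample complexity.} We have $1/(\alpha\rho)=O(Dn/s)$ and $1/(\alpha^2\rho)=O(D^2nm/s^2)$. An agent's $h$ surveys therefore take
\[
O\Big(\frac{hD^2}{\eps^2}\min\Big\{nh+\frac{Dn\lambda}s,\ \frac{hD^2nm\lambda}{s^2}\Big\}\Big)=O\Big(h^{10}\frac n{\eps^2}\Phi(\lambda)\Big)
\]
pulls.
\end{proof}

For $L\ge1$ we have $\Phi(\lambda)\le(1+\ln n)\Phi(L)$. Hence Theorems~\ref{thm:lb} and~\ref{thm:ub} agree up to a power of $\log n$, uniformly in $\eps$ and $\delta$.

In some applications, simultaneous pulls of an arm interfere with each other. The algorithm can avoid them altogether.

\begin{corollary}
\label{cor:nocoll}
With shared coins, the bound of Theorem~\ref{thm:ub} is achieved by a protocol that, with probability at least $1-\delta$, succeeds and never has two agents pull the same arm in the same round. This holds regardless of the feedback that such a collision would produce. Shared coins are not needed when \textsc{Census} is used.
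\end{corollary}

\begin{proof}
All surveys have the same length, so the agents descend the tree in step. On the event that all estimates are accurate, Lemma~\ref{lem:route} shows that agents in the same block $B$ hold distinct indices $j<|B|$. So \textsc{Census} causes no collision. For each trial of \textsc{Poll}, take a fresh shared uniform variable $U\in[0,1)$, and let each agent use the arm at position $(j+\lfloor U|B|\rfloor)\bmod|B|$. These arms are distinct, and each agent's trials have the same law as before. The union bound in Theorem~\ref{thm:ub} needs no independence between agents. Finally, a run without collisions is unaffected by the feedback that collisions produce.
\end{proof}

\section{Algorithm for Subset Selection}
\label{sec:subset}

For $m=k$, the overhead in Theorem~\ref{thm:ub} comes from measuring every arm to precision $\eta\ll\eps$. We avoid this by taking a smooth $f$. One pass at precision of order $\eps$ then determines each arm's influence on $H_B$ up to a small power of $n$, and importance sampling supplies the remaining accuracy. Let
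\[
\beta=\frac{4\ln(4n)}\eps,\qquad f(z)=\frac1{1+e^{-\beta z}},\qquad \kappa=\frac\eps{64},\qquad R=e^{\beta\kappa}=(4n)^{1/16}.
\]
This $f$ satisfies \eqref{eq:f}. Since $(\ln f')'=\beta(1-2f)$, it also satisfies
\begin{equation}\label{eq:loglip}
f'(z')\le e^{\beta|z-z'|}f'(z)\qquad\text{for all }z,z'.
\end{equation}

Each agent first pulls every arm $\lceil C\lambda/\eps^2\rceil$ times, obtaining empirical means $y_a$, of which $y_{(k)}$ is the $k$-th largest. It then runs \textsc{Silent} with $\Gamma=\eta\Z\cap[y_{(k)}-\eps,\ y_{(k)}+\eps]$, obtaining each estimate from a fresh call to Algorithm~\ref{alg:refine}.

\begin{algorithm}[ht]
\caption{\textsc{Refine}: estimate of $H_B(\theta)$}
\label{alg:refine}
\begin{algorithmic}
\STATE Set $\omega_a=f'(y_a-\theta)$ for $a\in B$, and $\omega=\sum_{a\in B}\omega_a$.
\STATE Set $q=\lceil CR^4D^2\lambda\rceil$ and $u=\lceil9R^4/\eta^2\rceil$.
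\FOR{each of $q$ independent trials}
  \STATE Draw $a\in B$ with probability $\omega_a/\omega$, and pull it $u$ times.
  \STATE Let $x$ be the empirical mean, clipped to $[y_a-\kappa,\ y_a+\kappa]$.
  \STATE Record $X=(\omega/\omega_a)\big(f(x-\theta)-f(y_a-\theta)\big)$.
\ENDFOR
\STATE Return $\sum_{a\in B}\big(\rho+f(y_a-\theta)\big)$ plus the average of the recorded values.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Silent Subset Selection]
\label{thm:subset}
This protocol solves Silent $(k,k,n)$, and each agent makes $O\big(n\eps^{-2}\log(n/\delta)\big)$ pulls.
\end{theorem}

\begin{proof}
\textbf{Correctness.} With probability at least $1-\delta/2$, every agent has $|y_a-\mu_a|\le\kappa$ for all $a$. Condition on first passes with this property. The grids then meet the requirement of Lemma~\ref{lem:reduce}.

Fix a call to \textsc{Refine}, condition on its past, and let $V=\sum_{a\in B}f'(\mu_a-\theta)$. By \eqref{eq:loglip}, $\omega\le RV$, and $f(\cdot-\theta)$ has slope at most $R\omega_a$ on $[y_a-\kappa,y_a+\kappa]$. This interval contains $\mu_a$, so clipping only reduces the error, and $\E[\,|x-\mu_a|\mid a\,]\le1/(2\sqrt u)$. The bias of the estimate is therefore
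\[
\Big|\sum_{a\in B}\E\big[f(x-\theta)-f(\mu_a-\theta)\mid a\big]\Big|\le\frac{R\omega}{2\sqrt u}\le\frac{\eta V}6.
\]
Also, $|X|\le\kappa R\omega\le\kappa R^2V$. By Hoeffding's inequality, the estimate is within $\eta V/6$ of its expectation, except with probability $2\exp(-q\eta^2/(72\kappa^2R^4))\le2e^{-C\lambda/2}$. Each agent makes at most $|\Gamma|+2D=O(D)$ calls. So for large $C$, with probability at least $1-\delta/2$, every call of every agent satisfies $|\hat H_B(\theta)-H_B(\theta)|\le\eta V/3$.

Next, $\beta\eta=0.4\ln(4n)/D\le1$. By \eqref{eq:loglip}, both $H_B(\theta-\eta)-H_B(\theta)$ and $H_B(\theta)-H_B(\theta+\eta)$ are thus at least $\eta V/e\ge\eta V/3$. Hence every estimate is accurate, and Lemma~\ref{lem:reduce} applies.

\textbf{Sample complexity.} The first pass takes $O(n\lambda/\eps^2)$ pulls. The calls to \textsc{Refine} take
\[
O(Dqu)=O\big(R^8D^5\lambda/\eps^2\big)=O\big(\sqrt n\,\log^{10}n\cdot\lambda/\eps^2\big)=O(n\lambda/\eps^2).\qedhere
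\]
\end{proof}

Together with Theorem~\ref{thm:lb}, this gives the exact order.

\begin{corollary}
Let $2k\le n\le(k/\delta)^{O(1)}$, $\eps\le1/8$ and $\delta\le\delta_0$. The optimal sample complexity of Silent $(k,k,n)$ is $\Theta\big(n\eps^{-2}\log(k/\delta)\big)$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

Agents that never communicate can identify distinct good arms at a cost linear in $\log(1/\delta)$. The slack $m-k$ decides how far they can divide the work: at fixed confidence the gain starts at $m-k\approx\sqrt k$, and is nearly complete at $m-k\approx k$.

Several questions remain. The poly-logarithmic factor in Theorem~\ref{thm:ub} is large, and we have not tried to optimise it or the constants. For subset selection, a gap between $\log(k/\delta)$ and $\log(n/\delta)$ remains when $n$ is super-polynomial in $k/\delta$. With shared coins, our lower bound needs $\delta\le1/k^2$. Finally, we have measured the time until the last agent stops. The total number of pulls might follow a different law, since the lower bound only forces some of the agents to work hard.

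\appendix
\section{Lower Bound on the Sample Complexity of Silent $(k,m,n)$}
\label{app:lb}

We prove Theorem~\ref{thm:lb}, taking $\delta_0$ small enough throughout. The hidden group in Section~\ref{app:hidden} follows \citet{rk17,rk19}, and the double counting in Section~\ref{app:subset} follows \citet{ktas12}. The new difficulty is that we may change measure on only one agent's observations, and the relevant event for that agent may have probability as small as about $1/k$. A similar difficulty arises in distributed testing under the AND rule \citep{mmo19}.

\subsection{Bandit Instances}

Fix a protocol with finite sample complexity $T$. For $S\subseteq\A$, let $P_S$ be its law when the arms in $S$ are Bernoulli with mean $1/2+2\eps$ (high), and the others are Bernoulli with mean $1/2$ (low). An agent's \emph{transcript} consists of the coins it sees and its first $\lfloor4T\rfloor$ rounds. Let $E_i$ be the event that agent $i$ stops within $4T$ pulls and returns a low arm.

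If $|S|<k$, then distinct outputs must include a low arm. With Markov's inequality, this gives
\begin{equation}\label{eq:few}
\sum_iP_S(E_i)\ge\frac34-\delta\ge\frac23\qquad(|S|<k).
\end{equation}
If $|S|\ge m$, no low arm is $(\eps,m)$-optimal, so $P_S(\bigcup_iE_i)\le\delta$. With private coins the $E_i$ are independent, so their probabilities sum to at most $-\ln(1-\delta)\le2\delta$. With shared coins they sum to at most $k\delta$, and we have assumed $\delta\le1/k^2$. In both cases,
\begin{equation}\label{eq:many}
\sum_iP_S(E_i)\le\sqrt\delta\qquad(|S|\ge m).
\end{equation}

Let $r=\lceil4\chi\rceil$. Note that $r+1\le6\chi$ and $\chi L=\ln(k/\delta)$.

\begin{lemma}
\label{lem:sum}
Let $x_1,\dots,x_k,y_1,\dots,y_k\ge0$ satisfy $\sum_ix_i\ge1/6$, $\sum_iy_i\le2\sqrt\delta$, and $x_i\le2e^{\Delta}y_i^{r/(r+1)}$ for all $i$. Then $\Delta\ge L/8$.
\end{lemma}

\begin{proof}
By H\"older's inequality,
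\[
\sum_iy_i^{r/(r+1)}\le k^{1/(r+1)}(2\sqrt\delta)^{r/(r+1)}\le2\sqrt\delta\,(k/\delta)^{1/(r+1)}\le2e^{-L/4}.
\]
So $\Delta\ge L/4-\ln24\ge L/8$.
\end{proof}

\subsection{Hiding $s$ High Arms}
\label{app:hidden}

Fix a set $S_0$ of $k-1$ arms. Outside it, choose $J=\lfloor(n-k+1)/s\rfloor$ disjoint groups of $s$ arms each. Since $n\ge2m$, we have $J\ge2$ and $J\ge n/(4s)$. Put $U=16T/J$. For a group $G$, let $E_{i,G}$ be the event that agent $i$ stops within $4T$ pulls, returns an arm outside $S_0\cup G$, and makes at most $U$ pulls in $G$.

Under $P_{S_0}$ and on $E_i$, at most $J/4$ groups receive more than $U$ pulls, and at most one group contains the output. So $E_{i,G}$ holds for at least $J/4$ groups, and \eqref{eq:few} gives
\begin{equation}\label{eq:avg}
\frac1J\sum_G\sum_iP_{S_0}(E_{i,G})\ge\frac16.
\end{equation}
Fix a group $G$ whose inner sum is at least $1/6$, and let $S=S_0\cup G$, so that $|S|=m$.

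Let $Z$ be the likelihood ratio, low against high, of the first $\lfloor U\rfloor$ rewards from $G$ in agent $i$'s transcript (or of all of them, if there are fewer). Each reward contributes a factor $\zeta=1/(1\pm4\eps)$. For $\nu\ge1$ and $\eps\le1/8$,
\[
\E_S[\zeta^{\nu+1}]=(1-16\eps^2)^{-\nu/2}\cosh\big(\nu\operatorname{artanh}(4\eps)\big)\le e^{16\nu\eps^2+10\nu^2\eps^2}\le e^{26\nu^2\eps^2}.
\]
By optional stopping,
\begin{equation}\label{eq:moment}
\E_S[Z^{\nu+1}]\le e^{26\nu^2\eps^2U}.
\end{equation}
On $E_{i,G}$, the variable $Z$ is the likelihood ratio of the whole transcript. Under $P_S$, we have $E_{i,G}\subseteq E_i$. Hence, by H\"older's inequality,
\begin{equation}\label{eq:com}
P_{S_0}(E_{i,G})\le\E_S[Z\,\mathbf 1_{E_i}]\le P_S(E_i)^{r/(r+1)}e^{26r\eps^2U}.
\end{equation}
Lemma~\ref{lem:sum} and \eqref{eq:many} give $26r\eps^2U\ge L/8$. Therefore
\begin{equation}\label{eq:lb1}
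T\ge\frac c\chi\cdot\frac n{\eps^2}\cdot\frac Ls.
\end{equation}

\subsection{Changing the Density of High Arms}

Let $g=\max\{s,2\sqrt{m\chi L}\}$, and suppose first that $g\le m/(54\chi)$. Put
\[
p=\frac{m+g}n,\qquad \gamma=\frac{3g}{m+g},\qquad p'=(1-\gamma)p=\frac{m-2g}n,\qquad w=(r+1)\gamma.
\]
Then $p\le3/4$, $\gamma\le1/18$ and $w\le1/3$. Let $P$ and $P'$ be the laws obtained by making each arm high independently, with probability $p$ and $p'$ respectively. By Chernoff's bounds, $P(|S|<m)$ and $P'(|S|\ge k)$ are both at most $e^{-g^2/(4m)}\le\delta/k$. With \eqref{eq:few} and \eqref{eq:many}, this gives
\begin{equation}\label{eq:mix}
\sum_iP'(E_i)\ge1/6,\qquad\sum_iP(E_i)\le2\sqrt\delta.
\end{equation}

Fix an agent. Let $\Lambda_a$ be the likelihood ratio, high against low, of the rewards from arm $a$ in its transcript. Relative to $P_\emptyset$, the transcript has density $\prod_a(1-p+p\Lambda_a)$ under $P$, and the analogous density under $P'$. Let $Y$ be the second density divided by the first.

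\begin{lemma}
\label{lem:renyi}
$\E_P[Y^{r+1}]\le\exp(1536\,pw^2\eps^2T)$.
\end{lemma}

\begin{proof}
We have $\E_P[Y^{r+1}]=\E_\emptyset\prod_a\psi(\Lambda_a)$, where for $x>0$,
\[
\psi(x)=(1+z)\Big(1-\frac{\gamma z}{1+z}\Big)^{r+1},\qquad z=p(x-1).
\]
Since $|z/(1+z)|\le3$, and $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $\psi(x)\le1+(1-w)z+w^2z^2/(1+z)$. Moreover, $1+z\ge p(1+x)/3$ and $x-1-\ln x\ge(x-1)^2/(2(1+x))$. Hence
\[
\psi(x)\le\Psi(x):=1+(1-w)p(x-1)+6pw^2(x-1-\ln x).
\]
Note that $\Psi(1)=1$ and $\Psi\ge1/4$. Under $P_\emptyset$, a pull of arm $a$ leaves $\Lambda_a$ unchanged in conditional expectation, and raises $-\ln\Lambda_a$ in conditional expectation by $-\frac12\ln(1-16\eps^2)\le16\eps^2$. So, whichever arm is chosen, a pull multiplies $\prod_a\Psi(\Lambda_a)$ by at most $1+384pw^2\eps^2$ in conditional expectation. There are at most $4T$ pulls.
\end{proof}

Let $X=P(E_i\mid\text{transcript})$. It equals $(1-p)/(1-p+p\Lambda_o)$ if the agent has returned arm $o$, and $0$ if it has not stopped. The corresponding quantity under $P'$ is at most $\frac{1+3\gamma}{1-\gamma}X\le2X$. Since $0\le X\le1$, H\"older's inequality gives
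\[
P'(E_i)\le2\,\E_P[XY]\le2P(E_i)^{r/(r+1)}\big(\E_P[Y^{r+1}]\big)^{1/(r+1)}.
\]
By \eqref{eq:mix} and Lemmas~\ref{lem:sum} and~\ref{lem:renyi}, we obtain $1536(r+1)p\gamma^2\eps^2T\ge L/8$. As $p\gamma^2\le9g^2/(nm)$,
\begin{equation}\label{eq:lb2}
T\ge\frac{c\,nmL}{\chi g^2\eps^2}\ge\frac{c}{4\chi^2}\cdot\frac n{\eps^2}\min\Big\{1,\frac{mL}{s^2}\Big\}.
\end{equation}

Now suppose that $g>m/(54\chi)$. If $g=s$, then $mL/s^2\le54\chi L/s$. Otherwise $m\le108^2\chi^3L$, so that $\min\{1,mL/s^2\}\le\sqrt{mL}/s\le108\chi^{3/2}L/s$. In both cases, \eqref{eq:lb1} yields the last bound in \eqref{eq:lb2}, with a smaller constant and with $\chi^3$ in place of $\chi^2$.

Since $\Phi(L)\le L/s+\min\{1,mL/s^2\}$, the first claim of Theorem~\ref{thm:lb} follows.

\subsection{The Case $m=k$}
\label{app:subset}

If $\ln k\le L$, then $\chi\le2$, and \eqref{eq:lb1} proves the second claim. So assume $k>1/\delta\ge1/\delta_0$. It is enough to show that $T\ge cn\eps^{-2}\ln k$.

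Here $s=1$, the groups of Section~\ref{app:hidden} are all the single arms outside $S_0$, and $U\le32T/n$. Average \eqref{eq:avg} over all sets $S_0$. Choosing $S_0$ and then $a\notin S_0$ uniformly is the same as choosing a $k$-set $S=S_0\cup\{a\}$ and then $a\in S$ uniformly. By the first inequality of \eqref{eq:com}, some $k$-set $S$ therefore satisfies
\[
\frac16\le\sum_i\E_S\Big[\mathbf 1_{E_i}\,\frac1k\sum_{a\in S}Z_{i,a}\Big],
\]
where $Z_{i,a}$ is the variable $Z$ for agent $i$ and the group $\{a\}$. Let $M_i=\sum_{a\in S}(Z_{i,a}-1)$. Since $1+x\le2+x^4$ for all real $x$, \eqref{eq:many} gives
\begin{equation}\label{eq:fourth}
\frac16\le2\sqrt\delta+k^{-4}\sum_i\E_S[M_i^4].
\end{equation}

For a finite martingale $M$ that starts at $0$, write $Q(M)$ for the sum of its squared increments. The inequality of \citet{bur66} states that the fourth moment of the final value of $M$, and $\E[Q(M)^2]$, are within absolute constant factors of each other. Under $P_S$, each $Z_{i,a}-1$ is the final value of such a martingale over agent $i$'s rounds. At most one of them moves in any round, so $Q(M_i)=\sum_aQ(Z_{i,a}-1)$. Using Burkholder's inequality in both directions, the Cauchy--Schwarz inequality, and \eqref{eq:moment} with $\nu=3$, we get
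\[
\E_S[M_i^4]\le Ck\sum_{a\in S}\E_S\big[Q(Z_{i,a}-1)^2\big]\le C'k\sum_{a\in S}\E_S\big[(Z_{i,a}-1)^4\big]\le2C'k^2e^{234\eps^2U}.
\]
Substituting into \eqref{eq:fourth} shows that $e^{234\eps^2U}\ge ck$. Since $k>1/\delta_0$ is large, $U\ge c'\eps^{-2}\ln k$. As $T\ge nU/32$, this completes the proof of Theorem~\ref{thm:lb}.\qed

\end{document}
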